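# Energy conservation and energy loss in deep convolutional neural networks based on the special affine Fourier transform

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a wavelet network built from the convolution of the special affine Fourier transform (SAFT) and the ordinary modulus conserves energy. We consider smooth Parseval wavelet banks with non-negative frequency responses and a monotone spectral centroid, and SAFTs with non-zero chirp rates. To such data we attach an effective dimension $\delta\ge1$, and we prove that energy is conserved if and only if $\delta\le2$. The energy remaining at depth $N$ has the sharp order $N^{-(2-\delta)/4}$ for $\delta<2$ and $1/\log N$ for $\delta=2$. For $\delta>2$, the whole feature vector of any signal tends to zero as the signal is translated to infinity. Finally, we compute $\delta$ for directional wavelets and show that both conservation and loss occur for images.

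## 1. Introduction

Let $A=\{a,b,c,d,p,q\}$ be real parameters with $ad-bc=1$ and $b\neq0$. The special affine Fourier transform (SAFT) of Abe and Sheridan [1] is

$$\mathcal F_Af(\omega)=\frac1{\sqrt{|b|}}\int_{\mathbb R}f(t)\,e^{\frac{\pi i}{b}(at^2+2pt-2\omega t+d\omega^2+2(bq-dp)\omega)}\,dt .$$

It includes the Fourier, fractional Fourier, Fresnel and linear canonical transforms. On $\mathbb R^n$ one takes the tensor product $\mathcal F_{\mathcal A}$ of $n$ such transforms. Put $Q=\operatorname{diag}(a_j/b_j)$ and $C_{\frac ab}f(x)=e^{\pi i\,x\cdot Qx}f(x)$. The associated convolution is

$$f\star_{\mathcal A}g=|b_1\cdots b_n|^{-1/2}\,C_{-\frac ab}\big(C_{\frac ab}f*C_{\frac ab}g\big).$$

Mallat [12] introduced the scattering network, which alternates classical wavelet convolutions with the modulus. He proved that it conserves energy under an admissibility condition. Waldspurger [16], Czaja and Li [3], and Wiatowski et al. [17] obtained decay rates for the energy remaining at depth $N$. Führ and Getter [5] showed that the decay can be arbitrarily slow on $L^2$. Recently, Getter [7] proved that every Parseval filter bank whose low-pass filter does not vanish at the origin conserves energy.

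Liu et al. [11] and Shi et al. [15] replaced the classical convolution by the fractional one, and used the resulting networks for image classification. In [11, (10)–(11)], energy conservation for Parseval banks is asserted by letting the depth tend to infinity. Biswas et al. [2] developed a general framework for fractional networks. Ramakrishnan and Varrier [14] extended it to the SAFT and established the layer-wise energy balance.

Two non-linearities occur in this literature. The energy analysis of [14] uses $f\mapsto C_{-\frac ab}|f|$. With that choice the chirps of consecutive layers cancel, the network is a classical one applied to $C_{\frac ab}f$, and [7] gives conservation. The network of [11] and the experiments described in [14] use the ordinary modulus. Then every layer introduces a new chirp. The translation covariance and the positivity argument used in [7] are both lost, and to our knowledge the question of conservation has not been settled.

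### 1.1. Our contributions

We settle this question for the wavelet banks of Definition 2.1 and every invertible $Q$. In Section 2, we associate with these data an elliptic operator $\mathcal L$ and its effective dimension $\delta$. The main result, Theorem 5.1, states that

$$\text{the network conserves energy}\iff\delta\le2 .$$

It also gives the sharp decay of the remaining energy, jointly in the depth and in the position of the signal. On the line, $\delta=1$ and the rate is $N^{-1/4}$. The number $\delta$ does not change when $Q$ is multiplied by a non-zero constant, so an arbitrarily small chirp can destroy the conservation proved in [7].

In Section 3, we show that the centre of a feature map, chosen at random according to its energy, moves like a diffusion with generator $\mathcal L$. Section 4 contains the main estimate, which says that almost no energy is extracted while this centre is far from the origin. In Section 5, conservation is thereby reduced to recurrence. In Section 6, we exhibit a family of planar wavelet banks which conserve energy with $4$, $6$ or $8$ orientations, and lose energy with $10$ or more. In particular, identity (11) of [11] is false in general.

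Several tools come from other subjects. The Lyapunov functions of Section 5 follow the method of Lamperti [10]. The effect of radial and transverse variances on recurrence is known for random walks from Georgiou et al. [6]. The Gaussians of Section 4 are suggested by the Kalman–Bucy filter [9] and by localization under continuous quantum measurement [4].

We write $\hat f(\xi)=\int f(x)e^{-2\pi ix\cdot\xi}dx$, $T_sf=f(\cdot-s)$ and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. From now on, $c$ and $C$ are positive constants depending only on $Q$ and the wavelet bank. Constants $c_f,C_f$ may also depend on $f$.

## 2. Wavelet networks associated with the SAFT

We assume throughout that $Q\ne0$. Let

$$X=Qx,\qquad D=\frac1{2\pi i}\nabla,\qquad P=X+D=C_{-\frac ab}DC_{\frac ab}.$$

If $m=\hat h$ and $g=|b_1\cdots b_n|^{1/2}C_{-\frac ab}h$, then $f\star_{\mathcal A}g=m(P)f$. We have $\|m(P)f\|^2=\int|m|^2d\mu_f$, where $d\mu_f=|(C_{\frac ab}f)^\wedge|^2d\xi$. Moreover,

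$$[x,m(P)]=\tfrac i{2\pi}(\nabla m)(P),\qquad [D,m(P)]=-[X,m(P)].\tag{2.1}$$

**Definition 2.1.** Schwartz functions $\varphi,\psi_1,\dots,\psi_L$ form a *regular wavelet bank* if the following hold.

**(W1)** $\hat\varphi>0$, $\hat\psi_r\ge0$, $\hat\varphi(0)=1$ and $\hat\varphi(\xi/2)^2=\hat\varphi(\xi)^2+\sum_r\hat\psi_r(\xi)^2$.

**(W2)** For some $\omega_1,\dots,\omega_L\in\mathbb R^n$, the spectral centroid
$$\Xi(\xi)=\sum_{j\in\mathbb Z}\sum_r2^j\omega_r\,\hat\psi_r(2^{-j}\xi)^2$$
satisfies $e\cdot\partial_e\Xi(\xi)>0$ for all $\xi\neq0$ and $e\ne0$.

Condition (W2) says that the mean centre frequency of the responding filters increases with the input frequency.

Let $\Lambda=\{0,1,2,\dots\}\times\{1,\dots,L\}$ and $m_\lambda=\hat\psi_r(2^{-j}\cdot)$ for $\lambda=(j,r)$. We add a symbol $\circ$, with $m_\circ=\hat\varphi$ and scale $j=0$, and put $\Lambda^\circ=\Lambda\cup\{\circ\}$. Unless otherwise stated, sums over $\lambda$ run over $\Lambda^\circ$. Define

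$$\tilde G=\sum_\lambda\nabla m_\lambda\nabla m_\lambda^T,\qquad G(\xi)=\sum_{j\in\mathbb Z}\sum_r4^{-j}\big(\nabla\hat\psi_r\nabla\hat\psi_r^T\big)(2^{-j}\xi).$$

By (W1), each $\hat\psi_r$ vanishes to second order at $0$. Hence $\sum_{\lambda\in\Lambda}4^jm_\lambda(\xi)^2\le C|\xi|^2$. We also have

$$\sum_\lambda m_\lambda^2=1,\qquad\sum_\lambda m_\lambda\nabla m_\lambda=0,\qquad\sum_\lambda m_\lambda\nabla^2m_\lambda=-\tilde G,\tag{2.2}$$

$$|\nabla^km_\lambda(\xi)|\le C_{k,M}2^{-jk}\langle2^{-j}\xi\rangle^{-M}\quad(k,M\ge0).\tag{2.3}$$

The matrix $G$ is smooth away from $0$, and $G(2\xi)=G(\xi)/4$. It is positive definite, because $G(\xi)e=0$ would imply $\partial_e\Xi(\xi)=0$. By (2.3),

$$|\tilde G(\xi)|\le C\langle\xi\rangle^{-2},\qquad|\tilde G(\xi)-G(\xi)|\le C|\xi|^{-3}\ \text{ for }|\xi|\ge1.\tag{2.4}$$

Since $\Xi(2\xi)=2\Xi(\xi)$, integrating (W2) along segments gives

$$(\Xi(\xi)-\Xi(y))\cdot(\xi-y)\ge c|\xi-y|^2 .\tag{2.5}$$

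**Definition 2.2.** Let $g_\lambda$ be the atom with $f\star_{\mathcal A}g_\lambda=m_\lambda(P)f$. Put $U[\lambda]f=|f\star_{\mathcal A}g_\lambda|$, and $U[q]=U[\lambda_N]\cdots U[\lambda_1]$ for a path $q=(\lambda_1,\dots,\lambda_N)$. The *feature vector* and the *energy remainder* are

$$\Phi(f)=\{U[q]f\star_{\mathcal A}g_\circ:q\in\Lambda^N,\ N\ge0\},\qquad W_N(f)=\sum_{q\in\Lambda^N}\|U[q]f\|^2 .$$

The network *conserves energy* if $|||\Phi(f)|||=\|f\|$ for all $f\in L^2(\mathbb R^n)$, where $|||\cdot|||$ is the norm of $\ell^2(L^2)$.

By (2.2), the map $f\mapsto(U[\lambda]f)_{\lambda\in\Lambda^\circ}$ preserves norms and is $1$-Lipschitz. Hence $\Phi$ and $W_N^{1/2}$ are $1$-Lipschitz, and $|||\Phi(f)|||^2=\|f\|^2-\lim_NW_N(f)$.

**Definition 2.3.** On $\mathbb R^n\setminus\{0\}$, let

$$\mathcal LV(\xi)=\frac1{8\pi^2}\operatorname{tr}\big(QG(\xi)Q\,\nabla^2V(\xi)\big).$$

Suppose that $Q$ is invertible. If $\mathcal LV=0$ has a positive solution with $V(2\xi)=2^\beta V(\xi)$ and $\beta\ne0$, the *effective dimension* is $\delta=2-\beta$. Otherwise, we put $\beta=0$ and $\delta=2$.

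For $\delta\le2$, we write

$$h(R)=(2+R)^{2-\delta}\ \text{ if }\delta<2,\qquad h(R)=\log(2+R)\ \text{ if }\delta=2 .$$

**Lemma 2.4.** *The number $\delta$ is well defined and at least $1$. It equals $1$ if $n=1$. There is an $\alpha\in(0,\frac1{40})$ such that the following hold for large $|\xi|$ and $k\le3$.*

*(i) If $\delta\le2$, there are smooth functions $V^\pm\asymp h(|\xi|)$ with $|\nabla^kV^\pm|\le Ch(|\xi|)|\xi|^{-k}$ and $\pm\mathcal LV^\pm\le-c|\xi|^{\beta-\alpha-4}$.*

*(ii) If $\delta>2$, there is a smooth function $V_{-\alpha}\asymp|\xi|^{-\alpha}$ with $|\nabla^kV_{-\alpha}|\le C|\xi|^{-\alpha-k}$ and $\mathcal LV_{-\alpha}\le-c|\xi|^{-\alpha-4}$.*

*Proof.* For $n=1$, the solutions of $\mathcal LV=0$ are affine on each half-line. Thus $\beta=1$, and we take $V^\pm=|\xi|\pm|\xi|^{1-\alpha}$.

Let $n\ge2$. The operator $\phi\mapsto|\xi|^{4-s}\mathcal L(|\xi|^s\phi)$ is elliptic on the compact connected manifold $(\mathbb R^n\setminus\{0\})/(\xi\sim2\xi)$. Such an operator has an algebraically simple principal eigenvalue $\kappa(s)$, with positive eigenfunctions for the operator and its adjoint (Krein–Rutman theory; see [13]). We obtain positive functions $V_s$, analytic in $s$, with

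$$V_0=1,\qquad V_s(2\xi)=2^sV_s(\xi),\qquad\mathcal LV_s=\kappa(s)|\xi|^{-4}V_s .$$

Pairing with the adjoint eigenfunction gives a comparison principle. If $V>0$ and $V(2\xi)=2^sV(\xi)$, then $\kappa(s)$ is an average of $|\xi|^4\mathcal LV/V$ against a positive density.

The choice $V=(V_sV_t)^{1/2}$ shows that $\kappa$ is strictly convex. The choice $V=|\xi|^s$ shows that $\kappa(1)\ge0$ and that $\kappa(s)\to\infty$ as $|s|\to\infty$. Hence the zeros of $\kappa$ are $0$ and a number $\beta\le1$, and $\kappa<0$ between them. The case $\beta=0$ is that of a double zero.

If $\beta\neq0$, choose $\alpha<|\beta|$. For $\beta<0$, this gives (ii). For $\beta>0$, take $V^\pm=V_\beta\pm V_{\beta-\alpha}$. If $\beta=0$, then $V=\partial_sV_s|_{s=0}$ solves $\mathcal LV=0$, and $V-\log|\xi|$ is invariant under $\xi\mapsto2\xi$. In this case take $V^\pm=V\mp V_{-\alpha}$. ∎

## 3. Propagation of energy as a Markov chain

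Let $\mathcal H=\{f\in L^2(\mathbb R^n):xf,\nabla f\in L^2\}$. This space is preserved by $m_\lambda(P)$ and by the modulus.

We define a Markov chain $(u_N)$ on the unit sphere of $\mathcal H$. From the state $u$, choose a label $\lambda\in\Lambda^\circ$ with probability $p_\lambda=\|m_\lambda(P)u\|^2$. Then move to $u'=|v_\lambda|$, where $v_\lambda=p_\lambda^{-1/2}m_\lambda(P)u$. A sequence of labels $q$ has probability $\|U[q]u_0\|^2$. If $\zeta$ is the first step with label $\circ$, then

$$W_N(u_0)=\mathbb P(\zeta>N),\qquad|||\Phi(u_0)|||^2=\mathbb P(\zeta<\infty).\tag{3.1}$$

The chain continues to run after $\zeta$.

For a unit vector $v\in\mathcal H$, put

$$y(v)=\langle Xv,v\rangle,\qquad\theta(v)=\langle Dv,v\rangle,\qquad\sigma(v)^2=\|(X-y(v))v\|^2+\|(D-\theta(v))v\|^2 .$$

We call $y(v)$ the *centre* of $v$. Heisenberg's inequality gives $\sigma(v)\ge c$. We also set

$$\mathcal E(u)=\sum_\lambda p_\lambda\big(|y(v_\lambda)-y(u)|^2+|\theta(v_\lambda)-\theta(u)|^2\big).$$

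The values of these quantities at $u_N$ are denoted by $y_N,\sigma_N,\mathcal E_N$.

**Lemma 3.1.** *Let $y,\sigma,\mathcal E,\mu$ correspond to a state $u$, and let $\rho^2=|y|^2+\sigma^2$. There is a constant $\rho_0\ge1$ such that:*

*(i) $\mathbb Ey(u')=y$, $\ \mathbb E|y(u')-y|^2\le\mathcal E$, and $\ \mathbb E\sigma(u')^2+\mathcal E\le\sigma^2+C\int\langle\xi\rangle^{-2}d\mu$.*

*(ii) If $u$ is real, then $\int\langle\xi\rangle^{-2}d\mu\le C\sigma^2/\rho^2$. If also $\rho\ge\rho_0$, then $\mathcal E\ge c\sigma^4/\rho^2\ge c\sigma^2\langle y\rangle^{-2}$.*

*(iii) If $u$ is real and $|y|\ge\rho_0$, then $\sum_\lambda2^{-4j}p_\lambda+\int\langle\xi\rangle^{-4}d\mu\le C|y|^{-2}\mathcal E$.*

*Proof.* (i) Let $S$ be a component of $X$ or $D$, minus a real constant. By (2.1) and (2.2), we have $\sum p_\lambda\langle Sv_\lambda,v_\lambda\rangle=\langle Su,u\rangle$ and

$$\sum_\lambda\|Sm_\lambda(P)u\|^2\le\|Su\|^2+C\int\langle\xi\rangle^{-2}d\mu .\tag{3.2}$$

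Therefore $\sum p_\lambda\sigma(v_\lambda)^2+\mathcal E\le\sigma^2+C\int\langle\xi\rangle^{-2}d\mu$. The modulus preserves the centre. It does not increase $\sigma$, by the diamagnetic inequality $\|D|v|\|\le\|(D-\theta)v\|$.

(ii) Since $Xu$ is real and $Du$ is purely imaginary, $\mu$ has mean $y$, and $\int|\xi-y|^2d\mu=\sigma^2$. The first claim is trivial for $|y|\le\sigma$, and follows from Chebyshev's inequality otherwise.

Let $\xi_\lambda=y(v_\lambda)+\theta(v_\lambda)=p_\lambda^{-1}\int\xi\,m_\lambda^2d\mu$. Then $\sum p_\lambda|\xi_\lambda-y|^2\le2\mathcal E$. The terms of $\Xi$ with $j<0$ sum to $O(\hat\varphi^2)$. Hence (2.5) and the Schwarz inequality give

$$c\sigma^2\le\int\Xi(\xi)\cdot(\xi-y)\,d\mu\le\sum_{\lambda\in\Lambda}p_\lambda2^j\omega_r\cdot(\xi_\lambda-y)+C\sigma\Big(\int\hat\varphi^4d\mu\Big)^{1/2}\le C\rho\sqrt{\mathcal E}+\frac{C\sigma^2}\rho .$$

For large $\rho$, the last term is absorbed on the left.

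(iii) Put $R=|y|$. If $|\xi_\lambda|\le R/2$, then $p_\lambda\le4R^{-2}p_\lambda|\xi_\lambda-y|^2$. Otherwise,

$$p_\lambda R/2\le p_\lambda R/4+\sup_{|\xi|\ge R/4}|\xi|m_\lambda(\xi)^2,$$

so that $p_\lambda\le C(2^j/R)^5$. We use these bounds for $2^j\le R$, and $2^{-4j}\le R^{-4}$ for the other scales. This gives $\sum2^{-4j}p_\lambda\le CR^{-2}\mathcal E+CR^{-4}$, and $R^{-2}\le C\mathcal E$ by (ii).

Finally, the labels with $j<J$ satisfy $\sum m_\lambda(\xi)^2=\hat\varphi(2^{-J}\xi)^2$ for $J\geq1$. Choosing $2^J\asymp\langle\xi\rangle$, we get $\langle\xi\rangle^{-4}\le C\sum2^{-4j}m_\lambda(\xi)^2$. ∎

By (i) and (ii), we can fix $K\ge\rho_0$ such that every real state satisfies

$$\mathbb E\sigma(u')^2\le\sigma^2-\tfrac12\mathcal E+C\langle y\rangle^{-2}\mathbf 1_{\{\sigma\le K\}}.\tag{3.3}$$

A real state with $\sigma\le K$ is called a *packet*.

**Lemma 3.2.** *Let $u_0$ be real, and let $\tau$ be the first time at which $u_N$ is a packet. Then $\tau<\infty$ almost surely, and*

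$$\mathbb Ey_\tau=y_0,\qquad\mathbb E|y_\tau-y_0|^2\le\mathbb E\sum_{N<\tau}\mathcal E_N\le2\sigma_0^2 .$$

*If $|y_0|\ge2\rho_0$, then $\mathbb P(\zeta\le\tau)\le C\sigma_0^2|y_0|^{-2}$.*

*Proof.* The bound on the sum follows from (3.3). Thus $y_{N\wedge\tau}$ is a martingale bounded in $L^2$, and its paths are almost surely bounded. Since $\mathcal E_N\ge c\langle y_N\rangle^{-2}$ for $N<\tau$, the time $\tau$ is finite.

By Doob's inequality, $|y_{N\wedge\tau}|\ge|y_0|/2$ for all $N$, except with probability $C\sigma_0^2|y_0|^{-2}$. At such states, $p_\circ\le C|y_0|^{-2}\mathcal E_N$ by Lemma 3.1(iii). Summing over $N<\tau$ gives the last claim. ∎

We call $V\in C^3(\mathbb R^n)$ a *test function at scale $R$* if $|\nabla^kV|\le R^{-k}$ for $k=1,2,3$. We write $V[u]=\langle V(X)u,u\rangle$.

**Lemma 3.3.** *Let $R$ be large, $V$ a test function at scale $R$, and $u$ a real state with $R/2\le|y|\le2R$. Then*

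$$|\mathbb EV[u']-V[u]-\mathcal LV(y)|\le CR^{-3}\mathcal E .$$

*Proof.* We have $\mathbb EV[u']-V[u]=\sum_\lambda\langle[V(X),m_\lambda(P)]u,m_\lambda(P)u\rangle$. In the kernel of the commutator, expand $V(Qx)-V(Qx')$ to second order at $Qx'$. By Young's inequality, the remainder is an operator of norm at most $CR^{-3}2^{-3j}$. By (2.2), the first-order terms cancel in the sum over $\lambda$. We obtain

$$\mathbb EV[u']-V[u]=\frac1{8\pi^2}\sum_{k,l}\big\langle(\partial_k\partial_lV)(X)u,(Q\tilde GQ)_{kl}(P)u\big\rangle+O\Big(R^{-3}\sum_\lambda2^{-3j}p_\lambda^{1/2}\Big).$$

Put $I=R^{-1}\sqrt{\mathcal E}$. By Lemma 3.1, each of $\sum2^{-3j}p_\lambda^{1/2}$, $\|\langle P\rangle^{-2}u\|$ and $R^{-2}$ is at most $CI$.

Replacing $\nabla^2V(X)$ by $\nabla^2V(y)$ therefore causes an error of at most $CR^{-3}\sigma I$. So does replacing $\int\tilde G\,d\mu$ by $G(y)$, because (2.4) gives

$$|\tilde G(\xi)-G(y)|\le CR^{-1}\langle\xi-y\rangle\big(\langle\xi\rangle^{-2}+R^{-2}\big).$$

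The result follows, since $c\le\sigma\le CR\sqrt{\mathcal E}$. ∎

**Definition 3.4.** Let $u_0$ be a packet with $R=|y_0|$ large. Put $\ell=R^{1/20}$, $N_R=\lfloor\ell R^2\rfloor$ and

$$\tau_1=N_R\wedge\inf\{N:|y_N-y_0|>R/2\},\qquad\tau=\inf\{N\ge\tau_1:\sigma_N\le K\}.$$

The part of the chain up to time $\tau$ is called a *block*. We write $F=\{|y_{\tau_1}-y_0|>R/2\}$. Outside the event $F$, we have $\tau\ge N_R$.

**Proposition 3.5.** *For large $R$, a block has the following properties.*

*(i) $\mathbb E\sum_{N<\tau}\mathcal E_N\le C\ell$, $\ \mathbb P(F)\le CR^{-2}$ and $\ \mathbb E[\sigma_{\tau_1}^2;F^c]\le C$.*

*(ii) Suppose that $|V(\xi)|\le M(1+|\xi|/R)$ on $\mathbb R^n$, and that $V$ is smooth with $|\nabla^kV|\le MR^{-k}$, $k\le3$, on $\{|\xi-y_0|<R/2\}$. Then*

$$\mathbb EV(y_\tau)=V(y_0)+N_R\,\mathcal LV(y_0)+O(M\sqrt\ell\,R^{-2}).\tag{3.4}$$

*Proof.* By (3.3), $\mathbb E\sigma_{\tau_1}^2+\mathbb E\sum_{N<\tau_1}\mathcal E_N\le C\ell$. Lemma 3.2 then gives the first bound in (i). Consequently, $\mathbb E\sup_{N\le\tau}|y_N-y_0|^2\le C\ell$.

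For $N<\tau_1$, (3.3) and Lemma 3.1(ii) bound the conditional mean of $\sigma_{N+1}^2$ by $(1-cR^{-2})\sigma_N^2+CR^{-2}$. Iteration gives the third bound in (i).

Let $V$ be a test function at scale $R$. Taylor's formula gives

$$|V[u]-V(y(u))|\le C\min\{\sigma(u)^2/R^2,\ \sigma(u)/R\}.\tag{3.5}$$

Also, $|\mathcal LV(y_N)-\mathcal LV(y_0)|\le CR^{-5}|y_N-y_0|$ for $N<\tau_1$. Since $\ell^{3/2}\le R$, summing Lemma 3.3 up to any stopping time $\tau'\le\tau_1$ gives

$$\mathbb EV[u_{\tau'}]=V(y_0)+\mathcal LV(y_0)\,\mathbb E\tau'+O(R^{-2}).\tag{3.6}$$

Fix a smooth convex function $\chi_0$ which vanishes on $[0,\frac1{16}]$, equals $1$ at $\frac18$, and is affine on $[\frac18,\infty)$. Put $\chi(\xi)=\chi_0(|\xi-y_0|/R)$. This is a constant multiple of a test function, so

$$\mathbb E\chi[u_{\tau'}]\le CR^{-2}.\tag{3.7}$$

By Jensen's inequality, $\chi[u_{\tau_1}]\ge1$ on $F$. This completes the proof of (i).

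We first prove (ii) for a test function. By (3.5) and Lemma 3.2,

$$|\mathbb EV(y_\tau)-\mathbb EV[u_{\tau_1}]|\le CR^{-2}\,\mathbb E[\sigma_{\tau_1}^2;F^c]+CR^{-1}\mathbb E[\sigma_{\tau_1};F]\le C\sqrt\ell R^{-2}.$$

Moreover, $0\le N_R-\mathbb E\tau_1\le N_R\mathbb P(F)\le C\ell$ and $|\mathcal LV(y_0)|\le CR^{-4}$. Thus (3.6) gives (3.4).

For general $V$, use a cutoff which equals $1$ on $\{|\xi-y_0|\le R/4\}$. It splits $V$ into $CM$ times a test function and a function bounded by $CM\chi$. The case already proved applies to the first part and to $\chi$. ∎

## 4. Bounds for the energy extracted far from the origin

In this section, $Q$ is invertible. The estimates of Section 3 give $\mathbb P(\zeta\le\tau)\le C\ell R^{-2}$ for a block. This is not enough, since the centre needs about $R^2/\ell$ blocks to double its distance from the origin. We remove the factor $\ell$ by comparing the feature maps with functions which are nearly Gaussian.

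For $y\ne0$, write $G=G(y)$ and let

$$\Gamma(y)=G^{-1/2}\big(G^{1/2}QGQG^{1/2}\big)^{1/2}G^{-1/2},\qquad B(y)=\Gamma(y)^{1/2}.$$

These matrices are positive definite, smooth in $y$, and invariant under $y\mapsto2y$. The matrix $\Gamma$ solves the Riccati equation

$$\Gamma G\Gamma=QGQ .\tag{4.1}$$

Define

$$\mathsf b_y=B(y)Q^{-1}(X-y)+iB(y)^{-1}D,\qquad\nu_y(w)=\|\mathsf b_yw\|^2,\qquad H_y=\mathsf b_y^*\mathsf b_y .$$

The operator $\mathsf b_y$ has real coefficients and annihilates a Gaussian with centre $y$. After an affine change of variables, $H_y$ is the harmonic oscillator $|x|^2+|D|^2-n/2\pi$.

Put $[w]_1^2=\|w\|^2+\nu_y(w)$ and $[w]_2^2=\|w\|^2+\|H_yw\|^2$. If $S,S'$ are components of $X-y$ or $D$, the Hermite expansion gives, uniformly in $y$,

$$\|Sw\|\le C[w]_1\le C[w]_2,\qquad\|SS'w\|\le C[w]_2 .\tag{4.2}$$

**Lemma 4.1.** *Let $R$ be large, $R/2\le|y|\le2R$ and $R^{-1/2}\le\epsilon\le1$. Write $t=|\xi-y|/R$. There are vectors $k_\lambda\in\mathbb R^n$, with $|k_\lambda|\le C\epsilon^{-1/2}R^{-1}$, such that the following hold on $\mathbb R^n$ for $\Theta=\sum_\lambda m_\lambda^2k_\lambda$.*

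*(a) $|\Theta(\xi)-\pi^{-1}G(y)(\xi-y)|\le CR^{-1}(\epsilon t+t^2+\epsilon^{-1/2}t^3)$.*

*(b) $|\Theta(\xi)|\le CR^{-1}(t+\epsilon^{-1/2}t^2)$ and $|\nabla\Theta(\xi)|\le C\epsilon^{-1/2}R^{-2}\langle\xi-y\rangle$.*

*(c) $\sum_\lambda|\frac1{2\pi}\nabla m_\lambda(\xi)-m_\lambda(\xi)k_\lambda|^2\le C(\epsilon R^{-2}+\epsilon^{-1}R^{-2}t^2+t^4)$.*

*Proof.* Let $\bar m_\lambda$ be the supremum of $m_\lambda+R|\nabla m_\lambda|+R^2|\nabla^2m_\lambda|$ over the ball $t\le\frac14$. By (2.3) and $\hat\psi_r(0)=0$, we have $\sum\bar m_\lambda^2\le C$.

Apply Taylor's formula to the non-negative function $m_\lambda$, at distance $\frac R4(m_\lambda(y)/\bar m_\lambda)^{1/2}$ from $y$. This gives Glaeser's inequality [8],

$$R^2|\nabla m_\lambda(y)|^2\le Cm_\lambda(y)\bar m_\lambda .\tag{4.3}$$

Put $k_\lambda^0=\nabla m_\lambda(y)/(2\pi m_\lambda(y))$ if $m_\lambda(y)>\epsilon\bar m_\lambda$, and $k_\lambda^0=0$ otherwise. In the first case,

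$$R|k_\lambda^0|\le C(\bar m_\lambda/m_\lambda(y))^{1/2}\le C\epsilon^{-1/2}.\tag{4.4}$$

By (4.3), the sum of $|\nabla m_\lambda(y)|^2$ over the labels of the second case is at most $C\epsilon R^{-2}$. It follows from (2.2) that $\bar k=\sum m_\lambda(y)^2k_\lambda^0$ satisfies $|\bar k|^2\le C\epsilon R^{-2}$. Define $k_\lambda=k_\lambda^0-\bar k$, so that

$$\Theta(\xi)=\sum_\lambda\big(m_\lambda(\xi)^2-m_\lambda(y)^2\big)k_\lambda^0 .$$

Suppose that $t\le\frac14$. By (4.3),

$$m_\lambda(\xi)^2-m_\lambda(y)^2=2m_\lambda(y)\nabla m_\lambda(y)\cdot(\xi-y)+O\big(m_\lambda(y)\bar m_\lambda t^2+\bar m_\lambda^2t^4\big).$$

Multiply by $k_\lambda^0$ and sum. We use the first bound of (4.4) for the $t^2$ term and the second for the $t^4$ term. With (2.4), this gives (a), and hence the first part of (b).

The sum in (c) is at most $C\epsilon R^{-2}$ at $\xi=y$. Between $y$ and $\xi$, its $\lambda$-th vector changes by at most $C\epsilon^{-1/2}R^{-1}\bar m_\lambda t$. This gives (c).

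For $t>\frac14$, these three estimates follow from the bound on $k_\lambda$ and the boundedness of $\tilde G$. Finally, $|\nabla\Theta|\le C\epsilon^{-1/2}R^{-1}\langle\xi\rangle^{-1}$ everywhere, and $\langle\xi\rangle^{-1}\le CR^{-1}\langle\xi-y\rangle$. ∎

**Lemma 4.2.** *There are constants $\epsilon_0,c_1,C_1>0$ with the following property. Let $R$ be large, $R/2\le|y|\le2R$ and $R^{-1/2}\le\epsilon\le\epsilon_0$. Then there are points $y_\lambda$, with $|y_\lambda-y|\le1$, such that every real $w$ in the domain of $H_y$ satisfies*

$$\sum_{\lambda\in\Lambda}\nu_{y_\lambda}(U[\lambda]w)+c_1R^2\|U[\circ]w\|^2\le\Big(1-\frac{c_1}{R^2}\Big)\nu_y(w)+\frac{C_1\epsilon}{R^2}\|w\|^2+\frac{C_1}{\epsilon^{1/2}R^4}\|H_yw\|^2 .$$

*Proof.* We omit the argument $y$ from $B,\Gamma,G,\mathsf b,\nu$. Put

$$Z=B^{-1}(Q+i\Gamma),\qquad y_\lambda=y+Q\Gamma^{-1}Qk_\lambda,\qquad\mathsf b^\lambda=\mathsf b_{y_\lambda}-iBk_\lambda .$$

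For $v\in\mathcal H$, we have $\mathsf b_{y_\lambda}|v|=\operatorname{Re}(\overline{\operatorname{sgn}v}\;\mathsf b^\lambda v)$ almost everywhere. Hence

$$\nu_{y_\lambda}(U[\lambda]w)\le\|\mathsf b^\lambda m_\lambda(P)w\|^2 .$$

For $v=m_\circ(P)w$, the decay of $\hat\varphi$ gives $\|v\|^2\le16R^{-2}\|(P-y)v\|^2+CR^{-6}\|w\|^2$. By (4.2), $\|(P-y)v\|^2\le C(\|v\|^2+\|\mathsf b^\circ v\|^2)$. Thus

$$cR^2\|U[\circ]w\|^2\le\|\mathsf b^\circ m_\circ(P)w\|^2+CR^{-4}\|w\|^2 .$$

It therefore suffices to estimate $J=\sum_\lambda\|\mathsf b^\lambda m_\lambda(P)w\|^2$.

By (2.1), $[\mathsf b,m_\lambda(P)]=\frac1{2\pi}Z(\nabla m_\lambda)(P)$. Also, $\mathsf b^\lambda=\mathsf b-Zk_\lambda+E_\lambda$, where

$$E_\lambda=(B(y_\lambda)-B)Q^{-1}(X-y_\lambda)+i\big(B(y_\lambda)^{-1}-B^{-1}\big)D .$$

Therefore $\mathsf b^\lambda m_\lambda(P)w=m_\lambda(P)\mathsf bw+r_\lambda$, with

$$r_\lambda=Z\big(\tfrac1{2\pi}\nabla m_\lambda-m_\lambda k_\lambda\big)(P)w+E_\lambda m_\lambda(P)w .$$

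Using (2.2), we get

$$J=\nu(w)-2\operatorname{Re}\langle\mathsf bw,Z\Theta(P)w\rangle+2\operatorname{Re}\Big\langle\mathsf bw,\sum_\lambda m_\lambda(P)E_\lambda m_\lambda(P)w\Big\rangle+\sum_\lambda\|r_\lambda\|^2 .\tag{4.5}$$

All error terms will be bounded by a constant multiple of

$$\mathcal R=\epsilon R^{-2}[w]_1^2+R^{-3}\nu(w)^{1/2}[w]_2+\epsilon^{-1/2}R^{-4}[w]_2^2 .$$

*The second term of (4.5).* Let $z=Q^{-1}(X-y)$. The functions $zw$ and $\mathsf bw$ are real, and

$$(P-y)w=Qzw+i(\Gamma zw-B\,\mathsf bw).$$

By (4.1),

$$\operatorname{Re}\big(ZG(P-y)w\big)=B^{-1}(QGQ-\Gamma G\Gamma)zw+BGB\,\mathsf bw=BGB\,\mathsf bw .$$

Thus the linear function $\pi^{-1}G(\xi-y)$ in Lemma 4.1(a) contributes

$$-\tfrac2\pi\langle\mathsf bw,BGB\,\mathsf bw\rangle\le-cR^{-2}\nu(w).$$

The rest of $\Theta$ contributes $O(\mathcal R)$, by (4.2) and the Schwarz inequality in the spectral representation of $P$. For the cubic term, we place one factor $|P-y|$ on $\mathsf bw$ and two on $w$.

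*The third term.* Taylor's formula gives $E_\lambda=\sum_i(k_\lambda)_iF_i+E_\lambda'$. The entries of $F_i$ and $E_\lambda'$ are linear combinations of the identity and the components of $X-y$ and $D$. The coefficients of $F_i$ are $O(R^{-1})$ and independent of $\lambda$. Those of $E_\lambda'$ are $O(\epsilon^{-1}R^{-3})$.

By (3.2), the $E_\lambda'$ contribute $O(\epsilon^{-1}R^{-3}[w]_1^2)$. This is $O(\mathcal R)$, since $\epsilon\ge R^{-1/2}$. Next, $[F_i,m_\lambda(P)]$ is a function of $P$, so

$$\sum_\lambda(k_\lambda)_i\,m_\lambda(P)F_im_\lambda(P)=\Theta_i(P)F_i+\tfrac12[F_i,\Theta_i(P)] .$$

By Lemma 4.1(b), (2.1) and (4.2), these operators also contribute $O(\mathcal R)$. For the quadratic term of (b), we again place one factor $|P-y|$ on $\mathsf bw$.

*The fourth term.* The coefficients of $E_\lambda$ are $O(\epsilon^{-1/2}R^{-2})$. Hence Lemma 4.1(c) and (3.2) give

$$\sum_\lambda\|r_\lambda\|^2\le C\big(\epsilon R^{-2}\|w\|^2+\epsilon^{-1}R^{-4}[w]_1^2+R^{-4}[w]_2^2\big)\le C\mathcal R .$$

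We have shown that $J\le(1-cR^{-2})\nu(w)+C\mathcal R$. Finally,

$$R^{-3}\nu(w)^{1/2}[w]_2\le\epsilon^{1/2}R^{-2}\nu(w)+\epsilon^{-1/2}R^{-4}[w]_2^2 .$$

If $\epsilon_0$ is small, the multiples of $\nu(w)$ in $C\mathcal R$ are absorbed, and the lemma follows. ∎

The term $\|H_yw\|^2$ prevents us from iterating Lemma 4.2, since the modulus does not preserve second derivatives. We therefore insert a weak smoothing before each layer. We then show that all these smoothings together change the feature maps by only $O(R^{-1})$.

**Proposition 4.3.** *For large $R$, a block satisfies $\mathbb P(\zeta\le\tau)\le CR^{-2}$. Consequently, (3.4) also holds with $\mathbb E[V(y_\tau);\zeta>\tau]$ on the left-hand side.*

*Proof.* For $N\le N_R$, put

$$t_N=1+\frac{c_1N}{6R^2},\qquad\epsilon_N=\epsilon_0t_N^{-8},\qquad s_N=C_1\epsilon_N^{-1/2}R^{-4}.$$

Since $t_N\le C\ell$, we have $\epsilon_N\ge R^{-1/2}$ for large $R$.

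We define real functions $\tilde u_q$ and points $\tilde y_q$ recursively, starting from $u_0$ and $y_0$ at the empty path. A path $q\in\Lambda^N$ is called *active* if $N<N_R$ and every initial segment $q'$ of $q$, including $q$ itself, satisfies two conditions:

- $|\tilde y_{q'}-y_0|\le R/4$;
- $U[q']u_0\neq0$, and its normalization has centre within $R/2$ of $y_0$.

For an active $q\in\Lambda^N$ and $\lambda\in\Lambda^\circ$, put

$$w_q=(1+s_NH_{\tilde y_q})^{-1}\tilde u_q,\qquad\tilde u_{q\lambda}=U[\lambda]w_q .$$

Let $\tilde y_{q\lambda}$ be the point given by Lemma 4.2 for $y=\tilde y_q$ and $\epsilon=\epsilon_N$.

Let $\mathcal T$ be the set of non-active children $q\lambda$ of active paths. Let $\tau'$ be the time at which the labels of the chain form a path in $\mathcal T$. This is a stopping time, and $\tau'\le\tau_1\wedge\zeta$.

The spectral theorem gives $\|w_q\|\le\|\tilde u_q\|$ and

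$$\tilde u_q-w_q=s_NH_{\tilde y_q}w_q,\qquad\nu_{\tilde y_q}(w_q)+2s_N\|H_{\tilde y_q}w_q\|^2\le\nu_{\tilde y_q}(\tilde u_q).$$

In particular, $\sum\|\tilde u_q\|^2\le1$, whether the sum runs over $\mathcal T$ or over the active paths of a given length.

Summing over the active paths of length $N$, define

$$a_N=\sum_q\nu_{\tilde y_q}(\tilde u_q),\qquad e_N^2=\sum_q\|\tilde u_q-w_q\|^2,$$

$$o_N=\sum_q\Big(c_1R^2\|\tilde u_{q\circ}\|^2+\sum_{\lambda\in\Lambda:\ q\lambda\in\mathcal T}\nu_{\tilde y_{q\lambda}}(\tilde u_{q\lambda})\Big).$$

Lemma 4.2, applied to each $w_q$, gives

$$a_{N+1}+o_N+\frac{e_N^2}{2s_N}\le(1-c_1R^{-2})a_N+C_1\epsilon_NR^{-2}.$$

Multiply this by $t_{N+1}^6$ and sum over $N$. We have $t_{N+1}^6(1-c_1R^{-2})\le t_N^6$, $a_0\le C$ and $\sum t_N^{-2}\le CR^2$. Hence

$$\sum_Nt_N^6\Big(o_N+\frac{e_N^2}{s_N}\Big)\le C.\tag{4.6}$$

Since $s_N=Ct_N^4R^{-4}$, the Schwarz inequality now gives

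$$\sum_Ne_N\le C\Big(\sum_Ns_Nt_N^{-6}\Big)^{1/2}\le CR^{-1}.$$

We compare the families $U[q]u_0$ and $\tilde u_q$ layer by layer, leaving a path unchanged once it enters $\mathcal T$. The smoothing at depth $N$ increases their $\ell^2(L^2)$-distance by at most $e_N$. Passing to the children does not increase it. Therefore

$$\sum_{q\in\mathcal T}\|U[q]u_0-\tilde u_q\|^2\le CR^{-2}.\tag{4.7}$$

Suppose that $\zeta\le\tau_1$. Then the path $q\in\mathcal T$ reached by the chain either ends in $\circ$, or has all its labels in $\Lambda$ and satisfies $|\tilde y_q-y_0|>R/4$. By (4.6) and (4.7), the paths of the first kind have total probability at most $CR^{-2}$.

For a path of the second kind, $|X-\tilde y_q|\ge R/8$ on the set where $\chi(X)<1$. By (4.2),

$$\|U[q]u_0\|^2\le\big\langle\chi(X)U[q]u_0,U[q]u_0\big\rangle+2\|U[q]u_0-\tilde u_q\|^2+CR^{-2}\big(\|\tilde u_q\|^2+\nu_{\tilde y_q}(\tilde u_q)\big).$$

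The sum over these paths is at most $CR^{-2}$, by (3.7), (4.6) and (4.7). Thus $\mathbb P(\zeta\le\tau_1)\le CR^{-2}$.

By Lemma 3.2 and Proposition 3.5(i),

$$\mathbb P(\tau_1<\zeta\le\tau)\le\mathbb P(F)+CR^{-2}\,\mathbb E[\sigma_{\tau_1}^2;F^c]\le CR^{-2}.$$

Finally, $\mathbb E|y_\tau-y_0|^2\le C\ell$. The Schwarz inequality therefore gives $\mathbb E[|V(y_\tau)|;\zeta\le\tau]\le CM\sqrt\ell R^{-2}$, which proves the last assertion. ∎

## 5. Conservation and loss of energy

We can now prove the main result.

**Theorem 5.1.** *Consider a regular wavelet bank and a SAFT with $a_j\ne0$ for all $j$. The network conserves energy if and only if $\delta\le2$. More precisely, the following hold.*

*(i) Let $\delta\le2$ and $0\ne f\in\mathcal H$. For all $N\ge1$ and $s\in\mathbb R^n$,*

$$W_N(T_sf)\le C_f\min\Big\{1,\frac{h(|s|)}{h(N^{1/4})}\Big\}.$$

*The reverse inequality holds, with a constant $c_f$, for all $N\geq1$ and all sufficiently large $|s|$. Thus the sharp rate of decay on $\mathcal H$ is $N^{-(2-\delta)/4}$ if $\delta<2$, and $1/\log N$ if $\delta=2$.*

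*(ii) Let $\delta>2$. For every $f\in L^2(\mathbb R^n)$,*

$$\lim_{|s|\to\infty}|||\Phi(T_sf)|||=0 .$$

*Moreover, the set of $f$ with $|||\Phi(f)|||<\|f\|$ is open and dense in $L^2(\mathbb R^n)$.*

*Proof.* Let $f\in\mathcal H$ with $\|f\|=1$, and start the chain at $u_0=T_sf$. Fix a large constant $R_0$. Let $n_0$ be the first time $N\ge1$ at which $u_N$ is a packet. Given $n_k$, put $Y_k=y_{n_k}$ and define $n_{k+1}$ as follows.

- If $|Y_k|\ge R_0$, it is the end of the block starting at $n_k$.
- If $|Y_k|<R_0$, it is the next time at which the state is a packet.

In the second case, Lemmas 3.1 and 3.2 bound the conditional mean of $\sum_{n_k\le N<n_{k+1}}\mathcal E_N$ by $C$. Also, the next label is $\circ$ with probability at least some constant $p_*>0$. Indeed, $\hat\varphi>0$, and the second moment of $\mu_{u_{n_k}}$ is at most $R_0^2+K^2$.

The quantities $\sigma(u_0)$ and $\|(P-Qs)u_0\|$ do not depend on $s$. The same lemmas and Chebyshev's inequality therefore give

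$$\mathbb E\sum_{N<n_0}\mathcal E_N+\mathbb E|Y_0-Qs|^2\le C_f,\qquad\mathbb P(\zeta\le n_0)\le C_f\langle s\rangle^{-2}.\tag{5.1}$$

For $M\ge1$, let $k_*$ be the first $k$ such that $\zeta\le n_k$ or $|Y_k|\ge M$.

*Step 1: the upper bound in (i).* Redefine $V^+$ to be $0$ on $\{|\xi|<R_0/2\}$. In (3.4) for $V^+$, the main term is at most $-c\ell R^{\beta-\alpha-2}$, and the error is $O(h(R)\sqrt\ell R^{-2})$. Since $\alpha<\frac1{40}$, the main term dominates for $R\ge R_0$.

It follows that $V^+(Y_k)+C_2\mathbf 1_{\{\zeta>n_k\}}$, stopped at $k_*$, is a supermartingale when $C_2$ is large. For $|Y_k|<R_0$, the bounded mean increase of $V^+$ is compensated by the mean decrease $p_*C_2$. By (5.1) and the concavity of $h$,

$$\mathbb Eh(|Y_{k\wedge k_*}|)\le C_fh(|s|).$$

Put $\eta=h(|s|)/h(M)$ and $g(\xi)=\min\{|\xi|^2,4M^2\}$. Since $g(\xi)\le CM^2h(|\xi|)/h(M)$, we get $\mathbb Eg(Y_{k\wedge k_*})\le C_fM^2\eta$.

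If $R_0\le|Y_k|<M$, apply (3.4) to $\min\{|\xi|^2,4|Y_k|^2\}\le g$. It shows that the conditional mean increment of $g(Y_k)$ is at least $c|Y_k|^{1/20}$. If $|Y_k|<R_0$, the increment is at least $-R_0^2$, and the expected number of such $k<k_*$ is at most $1/p_*$. Therefore

$$\mathbb E\sum_{k<k_*}\langle Y_k\rangle^{1/20}\le C_fM^2\eta .$$

In particular, $k_*<\infty$ almost surely. Put $n_*=n_{k_*}$.

By Lemma 3.1(ii), $\langle y_N\rangle^{-2}\le C\mathcal E_N$, except possibly when $N=0$, or when $N=n_k$ with $|Y_k|<R_0$. Proposition 3.5(i) now gives

$$\mathbb E\sum_{N<n_*}\big(\mathcal E_N+\langle y_N\rangle^{-2}\big)\le C_fM^2\eta .$$

We may assume that $|s|\le M$, so that $|y_0|^2\le C_fM^2\eta$. By Doob's inequality, $\max_{N\le n_*}|y_N|<M$ except with probability $C_f\eta$. On this event,

$$\zeta\le n_*\le2M^2\sum_{N<n_*}\langle y_N\rangle^{-2}.$$

Markov's inequality gives $\mathbb P(\zeta>M^4)\le C_f\eta$. Taking $M=N^{1/4}$ in (3.1) proves the upper bound. Since $\mathcal H$ is dense and $W_N^{1/2}$ is $1$-Lipschitz, $W_N\to0$ on all of $L^2(\mathbb R^n)$. Thus energy is conserved.

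*Step 2: the lower bound in (i).* First, start the chain from a packet whose centre $Y_0$ has large modulus $R$. Run $\lfloor\gamma R^2/\ell\rfloor$ blocks, stopping if $|Y_k-Y_0|>R/2$. By Proposition 3.5(i) and Doob's inequality, this stopping has probability at most $C\gamma$.

By Propositions 3.5(i) and 4.3, all these blocks have length at least $c\ell R^2$ and avoid the label $\circ$, except with probability $C\gamma/\ell$. Fixing a small $\gamma$, we obtain

$$\mathbb P(\zeta>cR^4)\ge\tfrac12 .\tag{5.2}$$

Next, start from a packet with $R_0\le|Y_0|<M$. Let $V=V^-\mathbf 1_{\{R_0/2\le|\xi|\le2M\}}$. By Proposition 4.3 and the comparison of terms in Step 1, $V(Y_k)\mathbf 1_{\{\zeta>n_k\}}$ is a bounded submartingale until $k=k_*$ or $|Y_k|<R_0$. Optional stopping gives

$$V^-(Y_0)\le C+Ch(M)\,\mathbb P(\zeta>n_*).$$

So, for large $|Y_0|$, the chain reaches a packet with $|Y_k|\ge M$ before $\zeta$ with probability at least $c\,h(|Y_0|)/h(M)$.

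Now take $M$ to be a large constant multiple of $N^{1/4}$. By (5.1), for large $|s|$ we have $\zeta>n_0$ and $|Y_0|\ge c|s|$ with probability at least $\frac12$. Combining this with the preceding bound and (5.2) proves the lower bound.

*Step 3: proof of (ii).* Let $v_0$ be the minimum of $V_{-\alpha}$ on $\{R_0/2\le|\xi|\le R_0\}$, and put

$$V=(1-V_{-\alpha}/v_0)\,\mathbf 1_{\{|\xi|\ge R_0/2\}}.$$

Then $V\le1$ everywhere, $V\le0$ for $|\xi|\le R_0$, and $\mathcal LV\ge c|\xi|^{-\alpha-4}$ for $|\xi|\ge R_0$. The function $V$ satisfies the hypotheses of Proposition 3.5(ii) with a constant independent of $R_0$.

By Proposition 4.3, if $R_0$ is large, $V(Y_k)\mathbf 1_{\{\zeta>n_k\}}$ is a bounded submartingale until $|Y_k|<R_0$. Hence a chain started from a packet with a distant centre $Y_0$ satisfies

$$\mathbb P(\zeta=\infty)\ge V(Y_0)\ge1-C|Y_0|^{-\alpha}.$$

By (3.1) and (5.1), $|||\Phi(T_sf)|||^2\le C_f\langle s\rangle^{-\alpha}$ for $f\in\mathcal H$. The limit for $f\in L^2(\mathbb R^n)$ follows by density.

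The set in (ii) is open because $\Phi$ is continuous. Let $f,f'\in L^2(\mathbb R^n)$ with $f'\ne0$. As $|s|\to\infty$,

$$|||\Phi(f+T_sf')|||\le\|f\|+|||\Phi(T_sf')|||\to\|f\|,\qquad\|f+T_sf'\|^2\to\|f\|^2+\|f'\|^2 .$$

Thus $f+T_sf'$ belongs to the set for large $|s|$. Since $f'$ can be arbitrarily small, the set is dense. ∎

**Corollary 5.2.** *For a regular wavelet bank, suppose that exactly one $a_j$ is non-zero. Then the network conserves energy, and $W_N(f)\le C_fN^{-1/4}$ for $f\in\mathcal H$. If $n=1$, this rate is sharp.*

*Proof.* Say $a_1\ne0$. All centres lie on the first axis, and $\mathcal L$ is a positive function times $\partial_1^2$. Step 1 does not use Section 4. It applies with $s=0$, $h(R)=2+R$ and $V^+=|\xi_1|+|\xi_1|^{1-\alpha}$. Sharpness for $n=1$ is Theorem 5.1(i). ∎

Together with [7] for $Q=0$, these results decide conservation for every regular wavelet bank and every SAFT on $\mathbb R$ and $\mathbb R^2$.

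## 6. Application to directional wavelets

In this section, $n\ge2$ and all the ratios $a_j/b_j$ equal the same non-zero number. This covers the Fresnel, fractional Fourier and linear canonical transforms with the same parameters in each variable and $a\neq0$.

**Proposition 6.1.** *Suppose that a regular wavelet bank has the form $\hat\psi_r(\xi)=\varrho(|\xi|)\gamma_r(\xi/|\xi|)$. Assume that $\sum_r\gamma_r^2=1$, and that $I_{\rm ang}=\sum_r|\nabla\gamma_r|^2$ is constant on the sphere. Put $I_{\rm rad}(t)=\sum_{j\in\mathbb Z}|2^{-j}t\,\varrho'(2^{-j}t)|^2$. Then*

$$\delta=1+\frac{I_{\rm ang}}{\log2}\int_1^2\frac{dt}{t\,I_{\rm rad}(t)} .\tag{6.1}$$

*Proof.* Denote the right-hand side by $\delta'$. For a radial function $v(t)$, $t=|\xi|$, the equation $\mathcal Lv=0$ reads $I_{\rm rad}v''+I_{\rm ang}v'/t=0$. Thus $v'$ is a multiple of

$$w(t)=\exp\Big(-I_{\rm ang}\int_1^t\frac{ds}{s\,I_{\rm rad}(s)}\Big),$$

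and $w(2t)=2^{1-\delta'}w(t)$.

If $\delta'<2$, take $v=\int_0^tw$. If $\delta'>2$, take $v=\int_t^\infty w$. In both cases, $v>0$ and $v(2t)=2^{2-\delta'}v(t)$, so $\delta=\delta'$.

If $\delta'=2$, take $v=\int_1^tw$. Then $v(2t)-v(t)$ is a positive constant, and $\mathcal Le^{sv}>0$ for $s\ne0$. By the comparison principle in the proof of Lemma 2.4, $\kappa>0$ away from $0$. Hence $\delta=2$. ∎

Thus energy is conserved exactly when the angular selectivity $I_{\rm ang}$ does not exceed the harmonic mean of the radial selectivity $I_{\rm rad}$ over one octave.

**Example 6.2.** Let $n=2$, and let $\mathsf Z$ be a centred normal variable of variance $\frac14$. Define filters of log-Gabor type by

$$\hat\varphi(\xi)^2=\mathbb P(\mathsf Z>\log|\xi|),\qquad\varrho(t)^2=\mathbb P\big(\log(t/2)<\mathsf Z\le\log t\big).$$

For $k\ge1$, take $L=2k+2$ orientations $\theta_r=2\pi r/L$, and let $\gamma_r(\theta)$ be a fixed multiple of $\cos^{2k}((\theta-\theta_r)/2)$.

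The average over the $\theta_r$ of a trigonometric polynomial of degree less than $L$ equals its mean. Hence we can normalize so that $\sum\gamma_r^2=1$, and then

$$I_{\rm ang}=\frac{\int(\gamma_1')^2}{\int\gamma_1^2}=\frac{k^2}{4k-1}.$$

The function $\varrho$ is flat at $0$ and decreases rapidly with all its derivatives, and (W1) holds. With $\omega_r=(\cos\theta_r,\sin\theta_r)$, the centroid $\Xi(\xi)$ is a positive constant times

$$\frac\xi{|\xi|}\sum_{j\in\mathbb Z}2^{j-1}\big(1-\hat\varphi(2^{-j}\xi)^2\big).$$

The sum is positive and has a positive radial derivative, so (W2) holds.

We claim that $0.85<I_{\rm rad}\le1$. Put $\Delta=\log2$ and $x=\log t$. Let $\mathsf S$ be the midpoint of the interval $[j\Delta,(j+1)\Delta)$ which contains $x-\mathsf Z$. The $j$-th interval has probability $\varrho(2^{-j}t)^2$. Hence $4I_{\rm rad}$ is the Fisher information of $\mathsf S$ about $x$. It is at most that of $x-\mathsf Z$, which is $4$.

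For the lower bound, write $\mathsf S=x-\mathsf Z+e(x-\mathsf Z)$, where

$$e(v)=\Delta\sum_{l\ge1}\frac{\sin(2\pi lv/\Delta)}{\pi l},\qquad e(v)^2=\frac{\Delta^2}{12}+\Delta^2\sum_{l\ge1}\frac{\cos(2\pi lv/\Delta)}{\pi^2l^2}.$$

Taking expectations multiplies the $l$-th terms by $e^{-\pi^2l^2/(2\Delta^2)}<(4\cdot10^{-5})^{l^2}$. Hence $|\partial_x\mathbb E\mathsf S-1|<10^{-4}$, and

$$\mathbb E(\mathsf S-x)^2=\tfrac14+\tfrac12(\partial_x\mathbb E\mathsf S-1)+\mathbb E\,e(x-\mathsf Z)^2<0.291 .$$

The Cramér–Rao inequality gives $4I_{\rm rad}\ge0.9998/0.291>3.4$, which proves the claim.

Now $I_{\rm ang}\le\frac9{11}<0.85$ for $k\le3$, while $I_{\rm ang}\ge\frac{16}{15}>1$ for $k\ge4$. By (6.1) and Theorem 5.1, the network conserves energy for $L=4,6,8$. For $L=10,12,\dots$, there is no $c>0$ such that $|||\Phi(f)|||\ge c\|f\|$ for all $f$. This holds for every non-zero chirp rate, however small. At chirp rate zero, all these banks conserve energy by [7].

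**Remark 6.3.** Our results concern continuous networks without pooling. They do not cover the Haar wavelet used in [14] or the Morlet wavelet used in [11], since neither has a non-negative Fourier transform. For $n\ge3$, we have not treated singular $Q$ of rank at least two.
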